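\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}

\title{Directed Fr\'echet Covariance and an Asymptotically Sharp MANOVA Test for Random Objects in Multiple Curved Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare $J$ groups of random objects, each observed in $S$ metric spaces, without assuming that the groups share a distribution.
The spaces may be separable Hadamard spaces, complete Riemannian manifolds, Wasserstein spaces over $\mathbb{R}^m$ or spaces of unlabeled networks, of any dimension.
We define a signed Fr\'echet covariance matrix and use it to extend the Pillai--Bartlett trace.
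For fixed $J$ and $S$, bounded kurtosis and levels up to $0.08$, we prove that a chi-squared critical value controls the Type I error asymptotically, uniformly over the spaces and the distributions.
For equality of means, $JS$ degrees of freedom suffice, and on trees they are necessary, so the classical count $(J-1)S$ fails.
The test extends to equality of Fr\'echet covariance matrices, and in bounded Hadamard spaces it detects differences of order $n^{-1/2}$.
\end{abstract}

\section{Introduction}

Samples of networks, distributions, covariance matrices and trees are commonly summarized by their Fr\'echet means and variances.
When each subject contributes several such objects, or one object is measured with several metrics, comparing groups calls for a multivariate analysis of variance.
Fout \& Fosdick~\cite{ff} introduced this setting, building on the Fr\'echet ANOVA of Dubey \& M\"uller~\cite{dm}.
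They defined a Fr\'echet covariance matrix and proposed tests for equality of means and covariance matrices, but left the asymptotic theory open.

The usual route to an asymptotic test is a central limit theorem for the sample Fr\'echet mean.
This works on manifolds under regularity conditions~\cite{bp,pal}.
In general, the rate may be slower than $n^{-1/2}$~\cite{eh}, and at singular points of stratified spaces the limit need not be Gaussian~\cite{hotz,mmt}.
Recent work gives dimension-free risk and concentration bounds under curvature conditions~\cite{lprs,bs,schoetz,bbs}, but these do not provide sharp critical values or account for dependence between spaces.
Tests that compare minimal values of Fr\'echet functions need little geometry, but may detect mean differences only at the rate $n^{-1/4}$; see the discussion in~\cite{song}.

Our aim is to show that a MANOVA test needs none of these limit theorems.
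We define a covariance between the components of two objects along given directions, and maximize the resulting Pillai--Bartlett statistic over the directions.
Our main result, Theorem~\ref{thm:main}, bounds the upper tail of this statistic asymptotically by a chi-squared tail, with \emph{one degree of freedom per space and per group, whatever the dimensions of the spaces and the dependence between them}.
A second version estimates an effective dimension for each space.
The theorem assumes a first variation inequality, which holds in the spaces listed in the abstract, together with bounded kurtosis, fixed $J$ and $S$, and a level of at most $0.08$.
It needs no entropy, Hessian or uniqueness condition, and the convergence is uniform over spaces and distributions.

From this we obtain an asymptotically valid test of the full null hypothesis of~\cite{ff}, with root-$n$ power in bounded Hadamard spaces.
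We show that the critical value of the test for means cannot be lowered.
We also show that the Riemannian permutation tests of~\cite{ff} can have Type I error tending to one when only their null hypothesis is assumed.

\section{Analysis of Variance in Multiple Metric Spaces}

We first review the framework of~\cite{ff}, keeping its notation.
Let $\Omega_1,\ldots,\Omega_S$ be separable metric spaces, with every metric written $d$.
Group $j\in\{1,\ldots,J\}$ consists of $n_j$ independent copies $(X_{j1i},\ldots,X_{jSi})$ of an object vector $(X_{j1},\ldots,X_{jS})$, and the groups are independent.
The coordinates of an object vector may be dependent in any way.

A mean vector $\bm\mu_j=(\mu_{j1},\ldots,\mu_{jS})$ consists of minimizers $\mu_{js}$ of $\omega\mapsto E[d^2(\omega,X_{js})]$.
The Fr\'echet covariance matrix $\Sigma_j$ has elements
\begin{equation}
\sigma_{jss'}=E[d(X_{js},\mu_{js})\,d(X_{js'},\mu_{js'})],
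\end{equation}
so its diagonal holds the Fr\'echet variances $\sigma_{js}^2$.
The sample versions are $\hat{\bm\mu}_j$ and $\widehat\Sigma_j$.
We study the hypotheses
\begin{align}
\text{H}_0^{\mu}&:\quad \bm\mu_1=\cdots=\bm\mu_J,\\
\text{H}_0&:\quad \bm\mu_1=\cdots=\bm\mu_J,\quad \Sigma_1=\cdots=\Sigma_J .
\end{align}
If means are not unique, each hypothesis asserts equality for some choice of them.

The second hypothesis is the one posed in~\cite{ff}.
Three of the tests proposed there, $\bm{R_{Euc}}$, $\bm{R_{AIRM}}$ and $\bm{R_{LERM}}$, detect mean differences through a Riemannian distance between two matrices.
One is $\widehat\Sigma_p$, computed from the pooled sample about the pooled mean, and the other is the weighted average $\widehat\Sigma_g$ of the $\widehat\Sigma_j$.
The tests are calibrated by permutation, which, as Fout \& Fosdick note, relies on the stronger assumption of exchangeability.
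They also observe that $\sigma_{jss'}$ is never negative and does not reduce to the ordinary covariance on the line.
We begin by addressing this last point.

\section{Directed Fr\'echet Covariance}

A signed covariance requires directions, and we take these from a tangent cone.
By a \emph{cone} we mean a complete separable CAT(0) Euclidean cone, with norm $|v|$ and inner product $\langle v,w\rangle$ as defined in Appendix~\ref{app:cones}.
Every separable Hilbert space is a cone.
We make the following assumption on each $\Omega_s$.

\begin{enumerate}
\item[A.1] For each $\omega\in\Omega_s$ there are a cone $C_\omega$ and a measurable map $\log_\omega:\Omega_s\to C_\omega$ with $|\log_\omega x|\le d(\omega,x)$. Whenever $\omega$ is a Fr\'echet mean of an object $X$ with finite variance, $E\langle\log_\omega X,v\rangle\le0$ for all $v\in C_\omega$.
\end{enumerate}

By Fatou's lemma, the last condition holds if for every $v$ in a dense subset of $C_\omega$ there is a curve $\omega_t$ with $d(\omega_t,\omega)=O(t)$ and
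\begin{equation}
d^2(\omega_t,x)\le d^2(\omega,x)-2t\langle\log_\omega x,v\rangle+o(t)\qquad\text{as } t\downarrow0,\text{ for each }x .
\label{eq:first}
\end{equation}
This covers the following spaces, in which we always use the stated choices.
\begin{enumerate}
\item \emph{Hadamard spaces}, that is, complete CAT(0) spaces, with their tangent cones and logarithms. Here \eqref{eq:first} is the first variation formula~\cite[II.3.6]{bh}. Examples are closed convex sets of graph Laplacians, univariate distributions with the Wasserstein metric, and spaces of phylogenetic trees.
\item \emph{Complete Riemannian manifolds} of any curvature. Take $\omega_t=\exp_\omega(tv)$, and let $\log_\omega x$ be the initial velocity of a measurably chosen minimizing geodesic to $x$.
\item \emph{Quotients of $\mathbb{R}^m$ by a compact group of orthogonal maps}, such as unlabeled weighted networks. Fix a representative of $\omega$, choose measurably a representative $\tilde x$ of $x$ nearest to it, and put $\log_\omega x=\tilde x-\omega$ and $\omega_t=\omega+tv$.
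\item \emph{The Wasserstein-2 space over $\mathbb{R}^m$}. Take $C_\omega=L^2(\omega;\mathbb{R}^m)$ and $\log_\omega x=E[U'-U\mid U=\cdot\,]$, where $(U,U')$ is a measurably chosen optimal coupling of $\omega$ and $x$. Let $\omega_t$ be the law of $U+tv(U)$.
\end{enumerate}
In the last two cases, \eqref{eq:first} follows by keeping the representative or the coupling fixed and expanding a square.

Consider one group, drop the index $j$, and fix a candidate mean vector $\bm\omega$.
For $v\in C_{\omega_s}$ put
\begin{equation}
Y_{si}(v)=\langle\log_{\omega_s}X_{si},v\rangle,\qquad
\hat\sigma_s^2(\omega_s)=\frac1n\sum_{i=1}^n d^2(\omega_s,X_{si}).
\end{equation}
In a Hadamard space and for a unit vector $v$, the residual $Y_{si}(v)$ is the distance from $\omega_s$ to $X_{si}$ times the cosine of an angle.
For unit vectors $\bm u=(u_1,\ldots,u_S)$, we define the \emph{directed Fr\'echet covariance matrix} by
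\begin{equation}
\widehat\Gamma_{\bm u}(s,s')=
\begin{cases}
\hat\sigma_s^2(\omega_s) & s=s',\\
\frac1n\sum_{i=1}^n Y_{si}(u_s)Y_{s'i}(u_{s'}) & s\ne s'.
\end{cases}
\end{equation}
On the line, with $u_s=1$ and $\bm\omega$ at the sample mean, this is the ordinary covariance matrix.
The population analog of an off-diagonal element vanishes for independent objects whenever $E[Y_{si}(u_s)]=0$.
At the mean, this holds in every direction if the cone is a vector space.
Tangent vectors have been used to define covariances on manifolds~\cite{ap,soto}.
What matters here is that we combine \emph{directional} off-diagonal elements with the \emph{total} variance on the diagonal, which compensates for choosing the directions from the data.

\section{Properties of Directed Fr\'echet Covariance}

\begin{lemma}
The matrix $\widehat\Gamma_{\bm u}$ is positive semi-definite, and
$|\widehat\Gamma_{\bm u}(s,s')|\le\frac1n\sum_i d(X_{si},\omega_s)d(X_{s'i},\omega_{s'})$.
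\label{lem:psd}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:psd}]
We have $|Y_{si}(u_s)|\le d(X_{si},\omega_s)$. This gives the bound, and shows that $\widehat\Gamma_{\bm u}$ is a Gram matrix plus a nonnegative diagonal matrix.
\end{proof}

If the variance in a space is spread over many directions, a smaller diagonal element can be used in exchange for more degrees of freedom.
Fix a cap $K\ge1$ and define
\begin{equation}
\hat\lambda_s=\sup_{p\ne q}\frac{\frac1n\sum_i\{Y_{si}(p)-Y_{si}(q)\}^2}{d^2(p,q)},\qquad
\hat b_s=\max\left\{\hat\lambda_s,\frac{\hat\sigma_s^2(\omega_s)}{K}\right\},\qquad
\hat k(\bm\omega)=\sum_{s=1}^S\frac{\hat\sigma_s^2(\omega_s)}{\hat b_s},
\end{equation}
where a summand $0/0$ counts as one.
In a Hilbert space, $\hat\lambda_s$ is the largest eigenvalue of the sample second moment operator.
In general $\hat\lambda_s\le\hat\sigma_s^2(\omega_s)$ by \eqref{eq:lip} below, so each summand of $\hat k$ is an effective dimension in $[1,K]$.
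The basic choice $K=1$ gives $\hat b_s=\hat\sigma_s^2(\omega_s)$ and $\hat k=S$, and does not require $\hat\lambda_s$.

Fix also $\rho\in(0,1)$, which guards against singular matrices and may be taken small.
For $\bm v\in C_{\omega_1}\times\cdots\times C_{\omega_S}$ define
\begin{align}
\widehat V(\bm v)&=\max\Big\{\sum_s\hat b_s|v_s|^2+\sum_{s\ne s'}\frac1n\sum_i Y_{si}(v_s)Y_{s'i}(v_{s'}),\ \ \rho\sum_s\hat b_s|v_s|^2\Big\},\\
T^2(\bm\omega)&=n\sup_{\bm v}\frac{\big(\sum_s\frac1n\sum_iY_{si}(v_s)\big)_+^2}{\widehat V(\bm v)},
\label{eq:T}
\end{align}
where $x_+=\max(x,0)$ and a ratio $0/0$ counts as zero.
If $K=1$ and $v_s=a_su_s$, the first term of the maximum is $a^T\widehat\Gamma_{\bm u}a$.
The supremum follows Roy's union-intersection principle~\cite{roy}.

Suppose every $\Omega_s$ is the line and the second term of the maximum is inactive.
Then $T^2=n\tr[H(H+E)^{-1}]$, where $H$ and $E$ are the one-sample hypothesis and error matrices.
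This is $n$ times the Pillai--Bartlett trace~\cite{pillai}, an increasing function of Hotelling's statistic.

Write $T_j^2$ and $\hat k_j$ for these quantities in group $j$.
Let $x_\alpha(k)$ be the upper $\alpha$ quantile of $\chi^2_k$, for real $k$.
We need one moment assumption.

\begin{enumerate}
\item[A.2] For all $j$ and $s$, a Fr\'echet mean $\mu_{js}$ exists, $0<\sigma_{js}<\infty$, and $E[d^4(X_{js},\mu_{js})]\le\kappa\sigma_{js}^4$.
\end{enumerate}

\begin{theorem}[Uniform validity]
Fix $J$, $S$, $K$, $\rho$, $\kappa$ and $\alpha\in(0,0.08]$.
There is a sequence $\varepsilon_n\to0$, depending only on these constants, such that
\begin{equation}
\Pr\Big\{\sum_{j=1}^JT_j^2(\bm\mu_j)>x_\alpha\Big(\sum_{j=1}^J\hat k_j(\bm\mu_j)\Big)\Big\}\le\alpha+\varepsilon_n
\end{equation}
for all spaces satisfying A.1, all distributions and mean vectors satisfying A.2, and all $n_1,\ldots,n_J\ge n$.
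For $K=1$ the critical value is $x_\alpha(JS)$.
\label{thm:main}
\end{theorem}

The proof occupies the Appendix.
The difficulty is that $Y_{si}(v)$ is only concave in $v$, and the functions $Y_{si}(\cdot)$ need not obey a uniform law of large numbers.
We show that on the directions relevant to \eqref{eq:T}, the numerator and the cross-covariances are controlled simultaneously by a Gaussian model in a Hilbert space.

\section{Tests for Differences in Means and Covariance Matrices}

\subsection{Testing Equality of Means}

The test $\bm{T_\mu}$ rejects $\text{H}_0^\mu$ if
\begin{equation}
\sum_jT_j^2(\bm\omega)>x_\alpha\Big(\sum_j\hat k_j(\bm\omega)\Big)\qquad\text{for every }\bm\omega\in\Omega_1\times\cdots\times\Omega_S.
\label{eq:test}
\end{equation}
This is the classical projection of a score test, in the manner of Anderson \& Rubin~\cite{ar}.

\subsection{Testing the Full Null Hypothesis}

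For a candidate pair $(\bm\omega,\Sigma)$, append to each observation the real coordinates $d(X_{jsi},\omega_s)d(X_{js'i},\omega_{s'})$ for $s\le s'$, with candidate means $\Sigma(s,s')$.
There are now $S(S+3)/2$ spaces.
The test $\bm{T_{\mu,\Sigma}}$ rejects $\text{H}_0$ if the inequality in \eqref{eq:test}, computed from the augmented observations, holds for every pair $(\bm\omega,\Sigma)$.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:main}, the test $\bm{T_\mu}$ has Type I error at most $\alpha+o(1)$, uniformly over $\text{H}_0^\mu$.
The same holds for $\bm{T_{\mu,\Sigma}}$ over $\text{H}_0$, provided that the appended coordinates at the common mean also satisfy A.2.
\label{cor:tests}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:tests}]
Rejection implies the inequality at the true common value.
There the observations, augmented or not, are independent and identically distributed within groups, and the candidate is their mean vector.
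Theorem~\ref{thm:main} therefore bounds the (outer) probability of rejection.
\end{proof}

In particular, the asymptotic normality of the sample Fr\'echet covariance, left open in~\cite{ff}, is not needed to test $\text{H}_0$.

\subsection{Confidence Regions Based on the Fr\'echet Covariance Matrix}

In a Hadamard space, let $\delta=d(\omega_s,\hat\mu_s)$ and let $u_s$ be the unit direction from $\omega_s$ to $\hat\mu_s$, or zero if $\delta=0$.
The logarithm is 1-Lipschitz, so $2\delta Y_{si}(u_s)\ge d^2(X_{si},\omega_s)+\delta^2-d^2(X_{si},\hat\mu_s)$.
Averaging, and using the variance inequality $\hat\sigma_s^2(\omega_s)-\hat\sigma_s^2(\hat\mu_s)\ge\delta^2$~\cite[Proposition 4.4]{sturm}, gives
\begin{equation}
\frac1n\sum_iY_{si}(u_s)\ge d(\omega_s,\hat\mu_s).
\label{eq:slope}
\end{equation}
This leads to simultaneous confidence statements that use only the sample means and the matrix $\widehat\Sigma$ of~\cite{ff}.

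\begin{corollary}
Consider one group in Hadamard spaces satisfying A.2, and let $x=x_\alpha(S)<n$ with $\alpha\le0.08$.
With probability at least $1-\alpha-\varepsilon_n$,
\begin{equation}
\sum_sa_s\,d(\hat\mu_s,\mu_s)\le\frac{\sqrt x}{\sqrt n-\sqrt x}\,\big(a^T\widehat\Sigma a\big)^{1/2}\qquad\text{for all }a\in[0,\infty)^S .
\end{equation}
\label{cor:region}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:region}]
Take $K=1$, $\bm\omega=\bm\mu$ and $v_s=a_su_s$, and call the left side $e$.
By Lemma~\ref{lem:psd} and the triangle inequality, $\widehat V(\bm v)^{1/2}\le(a^T\widehat\Sigma a)^{1/2}+e$.
When $T^2(\bm\mu)\le x$, inequality \eqref{eq:slope} gives $\sqrt n\,e\le\sqrt x\,\widehat V(\bm v)^{1/2}$.
Rearranging proves the claim.
\end{proof}

\section{Type I Error Rate and Power}

\subsection{Scenario 1: Skewed Data in Two Intervals, Two Groups}

Permutation tests can be invalid when the null hypothesis constrains only a parameter~\cite{cr}.
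Here the failure can be complete.
Let $\Omega_1=\Omega_2=[-2,2]$ and $n_1=n_2=n$.
In group 1 the coordinates are independent and equal $-1$ or $2$ with probabilities $2/3$ and $1/3$.
Group 2 has the reflected distribution, so $\text{H}_0$ holds.

\begin{proposition}
In this scenario, the permutation $p$-values of the mean statistics in $\bm{R_{Euc}}$, $\bm{R_{AIRM}}$ and $\bm{R_{LERM}}$ tend to zero in probability. Hence the Type I error of each test tends to one.
\label{prop:perm}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:perm}]
For $|\omega|<1$ and any data value $x$, we have $|x-\omega|=|x|-\omega\operatorname{sgn}x$.
So, for any labeling, each element of the matrix of group $j$ about a point $\bm\omega$ near zero is a quadratic polynomial in $\bm\omega$ with bounded coefficients.
Let $\ell_j$ be its gradient at zero.
The corresponding element of $\widehat\Sigma_p-\widehat\Sigma_g$ is
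\[
\tfrac14(\ell_1-\ell_2)^T(\hat{\bm\mu}_2-\hat{\bm\mu}_1)+O(|\hat{\bm\mu}_1|^2+|\hat{\bm\mu}_2|^2).
\]
For randomly permuted labels, $\ell_1-\ell_2$ and $\hat{\bm\mu}_j$ are $O_P(n^{-1/2})$, so every element is $O_P(n^{-1})$.
For the true labels, the off-diagonal element has $\ell_1-\ell_2\to(8/9,8/9)$, so $\sqrt n$ times this element has a nondegenerate normal limit.
In both cases the two matrices converge to the same positive definite matrix, near which the three Riemannian distances are comparable to the Frobenius distance.
\end{proof}

\subsection{Scenario 2: Trees, Any Number of Groups}

Let $J\ge2$, and let each $\Omega_s$ be the star with $2J$ legs of length one and center $o$.
In group $j$ the coordinates are independent.
Each lies on leg $2j-1$ or leg $2j$ with equal probability, at an independent distance from $o$ that is uniform on $[1/2,1]$.
Every mean vector is $\bm o=(o,\ldots,o)$, and $\text{H}_0$ holds.

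\begin{theorem}[Sharpness]
In this scenario, for every $x>0$ and as $\min_jn_j\to\infty$,
\[
\liminf\Pr\Big\{\inf_{\bm\omega}\sum_jT_j^2(\bm\omega)>x\Big\}\ge\Pr(\chi^2_{JS}>x).
\]
For $\alpha\le0.08$ the Type I error of $\bm{T_\mu}$ tends to $\alpha$, and no smaller critical value is asymptotically valid.
\label{thm:sharp}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Suppose $\omega_s\ne o$, and take a group $j$ that does not use the leg containing $\omega_s$.
Its logarithms at $\omega_s$ share one direction and have lengths in $[1/2,2]$, so $T_j^2(\bm\omega)\ge n_j/16$.
At $\bm\omega=\bm o$, restrict the supremum for group $j$ to the lines formed by its own legs.
This gives the Euclidean statistic, which converges in distribution to $\chi^2_S$, independently across groups.
The displayed bound follows.
At every $\omega_s$ the logarithms of a group lie on one line, so $\hat k_j=S$.
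Corollary~\ref{cor:tests} now gives the matching upper bound.
\end{proof}

For $J=S=2$ and $\alpha=0.05$, the classical $\chi^2_{(J-1)S}$ critical value would therefore reject with limiting probability at least $0.199$.

Theorem~\ref{thm:main} is also attained on manifolds.
Suppose $\log_{\mu_s}X_s$ has scalar covariance matrix in dimension $m_s\le K$, and the joint correlation matrix has all eigenvalues above $\rho$.
Then $\widehat V$ converges to the true covariance form and $\hat k\to\sum_sm_s$, so $T^2(\bm\mu)$ has exactly the chi-squared limit used to calibrate it.

\subsection{Effect of Sample Size on Power}

\begin{theorem}[Power]
Let the $\Omega_s$ be Hadamard spaces of diameter at most $D$. Put $n=\min_jn_j$, $\bar x=x_\alpha(JKS(S+3)/2)$ and
\[
\Delta=\max_{j,j',s,s'}\max\big\{d(\mu_{js},\mu_{j's})/D,\ |\sigma_{jss'}-\sigma_{j'ss'}|/D^2\big\}.
\]
If $\sqrt n\Delta>6\sqrt{\bar x}$, then $\bm{T_{\mu,\Sigma}}$ fails to reject with probability at most $36(\sqrt n\Delta-6\sqrt{\bar x})^{-2}$.
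The same bound holds for $\bm{T_\mu}$ when $\Delta$ includes only the mean differences.
\label{thm:power}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:power}]
If the test does not reject, some candidate has $T_j^2\le\bar x$ for every $j$.
Use vectors $\bm v$ with one nonzero coordinate.
For an object coordinate, \eqref{eq:slope} gives $d(\omega_s,\hat\mu_{js})\le D\sqrt{\bar x/n}$.
For an appended coordinate, the difference $e$ between its group average and $\Sigma(s,s')$ satisfies $ne^2\le\bar x(e^2+D^4/4)$.
Since $\Delta\le1$ implies $n>36\bar x$, we get $|e|\le D^2\sqrt{\bar x/n}$.

By \eqref{eq:slope} and Lemma~\ref{lem:moment} below, $E[d^2(\hat\mu_{js},\mu_{js})]\le D^2/n$.
The products of distances are $D$-Lipschitz in each base point, and their averages at $\bm\mu_j$ have variance at most $D^4/n$.
Applying the triangle inequality to the two groups that attain $\Delta$ gives $\sqrt n\Delta\le6\sqrt{\bar x}+R$.
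Here $R$ is a sum of at most six normalized sampling errors, each with second moment at most one.
Markov's inequality for $R^2$ completes the proof.
\end{proof}

The order $n^{-1/2}$ is already optimal for two Bernoulli samples in $[0,1]$.

\section{Conclusions}

We defined a signed covariance for objects in different spaces and showed that the resulting MANOVA statistic can be referred to a chi-squared distribution, uniformly over a broad class of spaces.
This gives a test of the hypothesis of~\cite{ff} that does not assume exchangeable groups.
For equality of means, the cost of leaving Euclidean space is exactly $S$ extra degrees of freedom in the worst case.

The results have several limits.
The proof gives no rate for $\varepsilon_n$, and it keeps $J$, $S$ and $K$ fixed.
The bound $0.08$ is not optimized, although some restriction on $\alpha$ is necessary: for $J=S=K=1$ and spherical Gaussian data of growing dimension, $T^2$ tends to one.
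The tests can be conservative, and we proved sharpness only for $\bm{T_\mu}$.
We proved power only in Hadamard spaces; elsewhere, groups with different means may share a critical point of their Fr\'echet functions.
Finally, we have not studied the computation of \eqref{eq:test}, though restricting the directions in \eqref{eq:T} in any way preserves validity.

\appendix

\section{Cones}
\label{app:cones}

Let $C$ be a cone with apex $0$; see~\cite[I.5 and II.3]{bh}.
Put $|v|=d(0,v)$ and $\langle v,w\rangle=\frac12\{|v|^2+|w|^2-d^2(v,w)\}$, which is positively homogeneous in each argument.
Let $v\oplus w$ be twice the midpoint of $v$ and $w$.
Then
\begin{gather}
|v\oplus w|^2=|v|^2+|w|^2+2\langle v,w\rangle,\qquad
\langle x,v\oplus w\rangle\ge\langle x,v\rangle+\langle x,w\rangle,\label{eq:sum}\\
|\langle x,v\rangle-\langle x,w\rangle|\le|x|\,d(v,w),\qquad
d(x\oplus v,x\oplus w)\le d(v,w).\label{eq:lip}
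\end{gather}
In order, these follow from the flatness of triangles with a vertex at $0$, the CAT(0) midpoint inequality, Reshetnyak's quadruple inequality, and convexity of the metric~\cite[Section 2]{sturm}.
The quadruple inequality also shows that the squared diagonals of a quadrilateral sum to at most the sum of its squared sides.
Expanding with \eqref{eq:sum} gives
\begin{equation}
d^2(p\oplus w,q)\le d^2(p,q)+|w|^2+2\langle p,w\rangle-2\langle q,w\rangle.
\label{eq:shift}
\end{equation}

Call a function \emph{superlinear} if it is Lipschitz, positively homogeneous and concave along geodesics.
Such a function is superadditive for $\oplus$.
The functions $h_x=\langle x,\cdot\rangle$ and their positive mixtures are superlinear.

We use the following standard facts; see~\cite[II.3.19]{bh} and~\cite[Section 2]{dgps}.
The tangent cone $C_z$ at $z\in C$ is again a cone, and $\log_z$ is 1-Lipschitz with $|\log_zv|=d(z,v)$.
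The directional derivative $f'$ at $z$ of a locally Lipschitz concave function $f$ is superlinear on $C_z$.
Its Lipschitz constant is at most that of $f$ on any neighborhood of $z$, and $f(v)\le f(z)+f'(\log_zv)$.

Put $N(\phi)=\sup_{|v|\le1}\phi(v)$.
For superlinear $\phi$, the strongly concave function $2\phi(v)-|v|^2$ has a unique maximizer $z(\phi)$.
By homogeneity, the maximum is $N(\phi)^2$, and $|z(\phi)|^2=\phi(z(\phi))=N(\phi)^2$.

Combined with \eqref{eq:slope}, the first lemma recovers the risk bound $\sigma^2/n$, which is obtained by a tangent cone argument in~\cite{bbs}.

\begin{lemma}
If $X_1,\ldots,X_n\in C$ are independent and square integrable, and $E[h_{X_i}]\le0$ pointwise, then $E[N(\sum_ih_{X_i})^2]\le\sum_iE|X_i|^2$.
\label{lem:moment}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Let $z=z(\phi)$. Comparing $z$ with $z\oplus tw$ as $t\downarrow0$ gives $\phi(w)\le\langle z,w\rangle$.
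Hence $\phi+h_x\le h_{z\oplus x}$, and so $N(\phi+h_x)^2\le N(\phi)^2+2h_x(z)+|x|^2$.
Add the observations one at a time and take expectations.
\end{proof}

The next lemma is the geometric core of the proof.
It bounds the cost of replacing an average $g$ by a random draw.
In a Hilbert space the expected cost is $E|X|^2-|EX|^2$.
In a cone, the second term is replaced by a squared difference quotient of $g$.

\begin{lemma}
Let $X\in C$ be square integrable and $g=E[h_X]$.
Let $\Phi=\psi+mg$, with $\psi$ superlinear and $m\ge1$, and put $z=z(\Phi)$.
Define $r$ by
\[
N(\Phi-g+h_X)^2=N(\Phi)^2+2\{h_X(z)-g(z)\}+r .
\]
Then $0\le r\le(|X|+E|X|)^2$, and for all $p,q\in C$,
\begin{equation}
E[r]\le E|X|^2-\{2g(p)-2g(q)-d^2(p,q)\}+\frac2m\{|z||q|-\Phi(q)\}.
\label{eq:step}
\end{equation}
\label{lem:step}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Evaluating $2(\Phi-g+h_X)-|\cdot|^2$ at $z$ shows that $r\ge0$.
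Put $f=\Phi-g-\frac12|\cdot|^2$, and let primes denote derivatives at $z$.
Since $z$ maximizes $f+g$, we have $\Theta:=f'+g'\le0$.
Strong concavity of $f$ gives
\begin{equation}
r\le\sup_{w\in C_z}\{2f'(w)+2h_X'(w)-|w|^2\}.
\label{eq:rem}
\end{equation}
Because $f'\le-g'$, the expression in braces is at most $2(|X|+E|X|)|w|-|w|^2$.
This proves the upper bound on $r$, and lets us restrict \eqref{eq:rem} to $|w|\le2(|X|+E|X|)$.

Let $e=\Theta/m-g'=(\psi-\frac12|\cdot|^2)'/m$.
It is superlinear, and $f'\le e\le-g'$.
On $C_z\times C_z$, the function $G(a,b)=2g'(a)+2e(b)-d^2(a,b)$ is therefore continuous and bounded above.
Given $\epsilon>0$, Ekeland's variational principle provides $(a,b)$ with $G(a,b)\ge\sup G-\epsilon$ and $G(a,\tilde b)\le G(a,b)+\epsilon\,d(b,\tilde b)$ for all $\tilde b$.
Take $\tilde b=b\oplus tw$, apply \eqref{eq:shift}, and let $t\downarrow0$. This gives
\[
2f'(w)\le2e(w)\le2\langle b,w\rangle-2\langle a,w\rangle+\epsilon|w|.
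\]
Superadditivity, the Lipschitz bound and \eqref{eq:shift} also give
\begin{align*}
2h_X'(w)+2h_X'(a)-2h_X'(b)&\le2|X|\,d(a\oplus w,b)\\
&\le|X|^2+d^2(a,b)+|w|^2+2\langle a,w\rangle-2\langle b,w\rangle .
\end{align*}
Adding the two displays cancels the inner products, so
\[
r\le|X|^2-\{2h_X'(a)-2h_X'(b)-d^2(a,b)\}+2\epsilon(|X|+E|X|).
\]
Take expectations, use $E[h_X']=g'$ and $e\le-g'$, and let $\epsilon\downarrow0$. We obtain $E[r]\le E|X|^2-\sup G$.

Finally, evaluate $G$ at $a=\log_z(z\oplus p)$ and $b=\log_z(z\oplus q)$.
By \eqref{eq:lip}, $d(a,b)\le d(p,q)$ and $|b|\le|q|$.
Concavity and superadditivity give $g'(a)\ge g(p)$ and $m\,e(b)\ge\psi(q)-|z||q|$.
Substituting $\psi=\Phi-mg$ yields \eqref{eq:step}.
\end{proof}

\section{Gaussian Quadratic Forms}

The interpolation below is the method of Sz\'ekely \& Bakirov~\cite{sb}, who treat $k=1$.
The threshold $k+2$ was conjectured by Hallman~\cite[Conjecture 3]{hallman}. We need only the upper tail.

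\begin{lemma}
Let $U=c+\sum_{i=1}^m\lambda_i\zeta_i^2$, where $c\ge0$, $\lambda_i\in[0,1]$ and the $\zeta_i$ are independent standard normal.
If $E[U]\le k$, then $\Pr(U>x)\le\Pr(\chi_k^2>x)$ for all $x>k+2$.
Moreover, $x_\alpha(k)>k+2$ whenever $k\ge1$ and $\alpha\le0.08$.
\label{lem:tail}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $1/\nu$ be a large integer, and split each $\zeta_i^2$ into independent $\chi^2_\nu$ variables.
Round $k$ up to a multiple of $\nu$, and increase $c$ until $E[U]=k$.
Then approximate $c$ by a sum of many further $\chi_\nu^2$ variables with small equal weights and total mean $c$.
By passing to the limit, it suffices to treat $U=\sum_i\lambda_iU_i$, where the $U_i$ are independent $\chi^2_\nu$, $\lambda_i\in(0,1]$, and $\sum_i\lambda_i=k/\nu$ is an integer.

If some weight is below one, then at least two are. Let $\lambda_2\le\lambda_1$ be the two smallest.
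Increase $\lambda_1$ and decrease $\lambda_2$ at unit rate until $\lambda_1=1$ or $\lambda_2=0$.
Differentiating the Laplace transform shows that $\Pr(U>x)$ changes at the rate $-2\nu(\lambda_1-\lambda_2)f'(x)$.
Here $f$ is the density of $U$ plus independent exponential variables with means $2\lambda_1$ and $2\lambda_2$.
Thus $f$ is a convolution of gamma densities, with shapes $a_i$ summing to more than two and scales $\beta_i\ge2\lambda_2$, and its mean is $k+2\lambda_1+2\lambda_2$.
Every such convolution is unimodal~\cite[Theorem 4]{sb}.

Let $f_i$ be the convolution of $f$ with the exponential density of mean $\beta_i$.
Laplace transforms give $xf(x)=\sum_ia_i\beta_if_i(x)$ and $\beta_if_i'=f-f_i$.
At a mode $x_0$ we have $f'(x_0)=0$ and $f_i(x_0)\le f(x_0)$.
Differentiating the first identity there gives $f(x_0)=\sum_ia_i(f-f_i)(x_0)$.
Hence
\[
(k+2\lambda_1+2\lambda_2-x_0)f(x_0)=\sum_ia_i\beta_i(f-f_i)(x_0)\ge2\lambda_2f(x_0),
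\]
and so $x_0\le k+2$.
Therefore $f'(x)\le0$, and the move does not decrease $\Pr(U>x)$.
Discarding zero weights, we reach $\chi^2_k$ after finitely many moves.

Applying the result to $U=k-1+\zeta^2$ gives $\Pr(\chi_k^2>k+2)\ge\Pr(\zeta^2>3)>0.083$, which proves the last claim.
\end{proof}

\section{Linearization}
\label{app:lin}

We consider a sequence of models in which $n\to\infty$ and the cones and distributions may change arbitrarily. The index of the sequence is suppressed.
Fix a free ultrafilter on the indices.
Limits, $o_P$, $O_P$ and the word ``eventually'' refer to this ultrafilter, so every bounded numerical sequence has a limit.

This appendix concerns one group and one space.
An observation has law $P$ and determines a point $X$ of a cone $C$.
We write $h(v)=\langle X,v\rangle$, use $P$ and $P_n$ for population and sample averages, and put $\|f\|_n^2=P_nf^2$.
We assume
\begin{equation}
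P|X|^2\le1,\qquad P|X|^4\le\kappa,\qquad Ph(v)\le0\quad\text{for all }v.
\label{eq:model}
\end{equation}

Let $\mathcal S$ consist of the sequences $\theta$ of measurable functions of the observation whose values lie in a finite set not depending on the index.
Give it the inner product $\lim P\theta\theta'$, and identify sequences at distance zero.
A \emph{partition} $\pi$ is a sequence of partitions of the observation space into a fixed number of cells $c$, whose probabilities $\pi_c$ have positive limits.
Let $\mathcal S_\pi\subset\mathcal S$ be the span of the cell indicators $1_c$. We represent its elements by functions that are constant on cells.
We say that $\pi'$ refines $\pi$ if $\mathcal S_\pi\subset\mathcal S_{\pi'}$.
Any finite subset of $\mathcal S$ lies in some $\mathcal S_\pi$: intersect the level sets, and merge the cells of vanishing probability into another cell.

\subsection{A Hilbert Space Structure}

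Let $\mathcal E$ be the set of bounded nonrandom sequences $v\in C$ with $\lim Ph(v)=0$.
This is an asymptotic version of the escape cone of~\cite{mmt}.
For $\theta\in\mathcal S$ and $v\in\mathcal E$, put $[\theta,v]=\lim P\theta h(v)$ and
\begin{equation}
\Lambda(\theta)=\sup_{p,q\in\mathcal E}\{2[\theta,p]-2[\theta,q]-\lim d^2(p,q)\}.
\end{equation}
Define $\tau_\pi=\sum_c\Lambda(1_c)/\lim\pi_c$ and $\tau=\sup_\pi\tau_\pi$.
For $\eta\in(0,1)$, call $\pi$ \emph{$\eta$-fine} if $\tau-\tau_\pi\le\eta^2$.
Finally, let $r_\pi(v)$ be $h(v)$ minus its conditional mean given the cell.

Part (a) below parallels the theorem of Lytchak \& Schroeder~\cite{ls} that the Lipschitz affine functions on a CAT($\kappa$) space, modulo constants, form a Hilbert space.
The use of a nearly maximal partition follows the weak regularity lemma~\cite{fk}.

\begin{lemma}
(a) There is a linear map $A$ from $\mathcal S$ to a Hilbert space with $\Lambda(\theta)=|A\theta|^2$ and $A1=0$.

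(b) The number $\tau_\pi$ is the trace of $\Lambda$ on $\mathcal S_\pi$. It increases under refinement, and $\tau\le1$.

(c) If $\pi$ is $\eta$-fine, there is $\epsilon_0>0$ such that, eventually, $P\,r_\pi(v)^2\le4\eta^2$ for all $v$ with $|v|\le1$ and $Ph(v)\ge-\epsilon_0$.
\label{lem:hilbert}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:hilbert}]
(a) For $v,w\in\mathcal E$, the function $h(v\oplus w)-h(v)-h(w)$ is nonnegative, and its mean tends to zero by \eqref{eq:model}.
Hence $v\oplus w\in\mathcal E$ and $[\theta,v\oplus w]=[\theta,v]+[\theta,w]$.
Scaling $(p,q)$ shows that $\Lambda(\theta)^{1/2}$ is the Lipschitz constant of $[\theta,\cdot]$ on $\mathcal E$.
It is therefore a seminorm, it vanishes at $1$, and by \eqref{eq:lip} it is at most $\lim P|\theta||X|$.

Take $p,q,p',q'\in\mathcal E$.
Test $\theta+\theta'$ on the pair $(p\oplus p',q\oplus q')$, and $\theta-\theta'$ on the pair $(p\oplus q',q\oplus p')$.
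These pairs are the diagonals of a quadrilateral.
By \eqref{eq:lip}, two of its sides are at most $d(p,q)$ and the other two are at most $d(p',q')$.
So the squared diagonals sum to at most $2d^2(p,q)+2d^2(p',q')$.
The linear terms sum to $4[\theta,p]-4[\theta,q]+4[\theta',p']-4[\theta',q']$.
Thus
\[
\Lambda(\theta+\theta')+\Lambda(\theta-\theta')\ge2\Lambda(\theta)+2\Lambda(\theta').
\]
Applying this to $(\theta\pm\theta')/2$ gives the reverse inequality, and the parallelogram law proves (a).

(b) The normalized indicators form an orthonormal basis of $\mathcal S_\pi$, and $\Lambda(1_c)\le\lim\pi_cP(|X|^21_c)$.

(c) Comparing traces gives $\Lambda(\theta)\le\eta^2\|\theta\|^2$ for $\theta\perp\mathcal S_\pi$.
Let $\Pi$ be the projection onto $\mathcal S_\pi$, and let $v\in\mathcal E$ have $|v|\le1$.
Then, for all $\theta\in\mathcal S$,
\[
\lim P\theta r_\pi(v)=[\theta-\Pi\theta,v]\le\eta\|\theta\|.
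\]
The fourth moments of $r_\pi(v)$ are bounded, so truncating and rounding approximates it in $L^2$ by elements of $\mathcal S$.
Hence $\lim P\,r_\pi(v)^2\le\eta^2$.

Now take, in each model, the infimum of $-Ph(v)$ over all $v$ with $|v|\le1$ and $P\,r_\pi(v)^2>4\eta^2$.
If these infima tended to zero, near minimizers would form an element of $\mathcal E$ violating the last bound.
This proves (c).
\end{proof}

\subsection{The Numerator}

Let $Z_\pi\in\mathcal S_\pi$ take the value $\sqrt n(P_n1_c-\pi_c)/\pi_c$ on cell $c$.
By the multinomial central limit theorem, it converges in distribution to a standard Gaussian vector in the orthogonal complement of $1$ in $\mathcal S_\pi$.
Define
\[
W=\big(AZ_\pi,\sqrt{1-\tau_\pi}\big)\in A\mathcal S_\pi\times\mathbb{R},\qquad
\mathcal N(\theta)=\sup_{|v|\le1}\{\sqrt nP_nh(v)+P_n\theta h(v)\}.
\]
We identify $A\theta$ with $(A\theta,0)$.

\begin{lemma}
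Let $\pi$ be $\eta$-fine and $R<\infty$. With limiting probability at least $1-2\eta$,
\[
\mathcal N(\theta)\le|W+A\theta|+5\sqrt\eta\qquad\text{for all }\theta\in\mathcal S_\pi\text{ with }\|\theta\|\le R.
\]
\label{lem:num}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:num}]
Fix a finite $\eta$-net of the ball of radius $R$, and let $C_0$ be one plus the largest supremum norm in the net.
Let $\pi'$ be an $\eta'$-fine refinement of $\pi$, with $\eta'$ to be chosen.
In this proof, cells are those of $\pi'$.
Take $\theta$ in the net and use its representative that is constant on these cells, which changes $\mathcal N(\theta)$ by $o_P(1)$.

Let $c_i$ be the cell of observation $i$, and put $g_c=E[h_X\mid c]$ and $w_i=1+\theta(c_i)/\sqrt n$. The weights $w_i$ are eventually positive.
Let $\mathcal F_i$ be generated by all the labels $c_1,\ldots,c_n$ and the first $i$ observations.
Define
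\[
\Phi_i=\sum_{l\le i}w_lh_{X_l}+\sum_{l>i}w_lg_{c_l},\qquad z_i=z(\Phi_i).
\]
Apply Lemma~\ref{lem:step}, conditionally on $\mathcal F_{i-1}$, to $w_iX_i$ with $m=m_i=\#\{l\ge i:c_l=c_i\}$.
Summing over $i$ gives
\begin{equation}
n\mathcal N(\theta)^2=N(\Phi_0)^2+L+\sum_ir_i,\qquad L=2\sum_iw_i\{h_{X_i}(z_{i-1})-g_{c_i}(z_{i-1})\}.
\label{eq:tele}
\end{equation}
Lemma~\ref{lem:moment} and Minkowski's inequality give $E[N(\sum_{l\le i}w_lh_{X_l})^2]\le C_0^2n$ for every $i$.
Since $r_i\ge0$, the sequence $|z_i|^2=N(\Phi_i)^2$ is a submartingale. By Doob's inequality,
\begin{equation}
\Pr\{\max_i|z_i|>B\sqrt n\}\le C_0^2/B^2 .
\label{eq:doob}
\end{equation}
We bound the three terms in \eqref{eq:tele}.
Below, ``uniformly'' means that the probability bounds are uniform over $i\le(1-\delta)n$, for any fixed $\delta>0$.

\emph{The initial term.}
We have $\Phi_0/\sqrt n=\sqrt nPh+P(th)$, where $t$ is constant on cells and $t=Z_{\pi'}+\theta+o_P(1)$.
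For a bounded nonrandom sequence $t$, the maximizers of this function over the unit ball satisfy $-Ph(v)=O(n^{-1/2})$.
They thus form an element of $\mathcal E$, and the limit of the maxima is at most $|A\lim t|$.
As this holds for every bounded sequence, it holds uniformly on bounded sets of $t$.
By tightness,
\[
N(\Phi_0)/\sqrt n\le|A(Z_{\pi'}+\theta)|+o_P(1).
\]

\emph{The remainders.}
The $r_i$ have bounded second moments, so $\sum_i\{r_i-E[r_i\mid\mathcal F_{i-1}]\}=O_P(\sqrt n)$.
For each cell choose $p_c,q_c\in\mathcal E$ that attain $\Lambda(1_c/\lim\pi'_c)$ to within $\epsilon$.
Uniformly, we have $n/m_i=O_P(1)$, $|z_{i-1}|=O_P(\sqrt n)$ and
\[
\Phi_{i-1}(q_c)=nPh(q_c)+O_P(\sqrt n)=o_P(n).
\]
So the last term of \eqref{eq:step} is negligible. On $\{c_i=c\}$ we obtain, uniformly,
\[
E[r_i\mid\mathcal F_{i-1}]\le E[|X|^2\mid c]-\Lambda(1_c)/(\pi'_c)^2+\epsilon+o_P(1).
\]
These conditional expectations are also bounded by a constant, for all $i$.
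Averaging over $i$ and letting $\delta,\epsilon\downarrow0$ gives
\[
n^{-1}\sum_ir_i\le1-\tau_{\pi'}+o_P(1).
\]

\emph{The martingale.}
If $z_i\ne0$, put $u_i=z_i/|z_i|$, and otherwise put $u_i=0$.
The first sum in $\Phi_i(u_i)$ is at most $O_P(\sqrt n)$, and the second equals $(n-i)Ph(u_i)+O_P(\sqrt n)$.
Since $\Phi_i(u_i)\ge0$, we get $-Ph(u_i)=O_P(n^{-1/2})$ uniformly.
By Lemma~\ref{lem:hilbert}(c), with probability tending to one uniformly,
\[
\sum_c\pi'_c\operatorname{Var}_c(z_i)\le4\eta'^2|z_i|^2,
\]
where $\operatorname{Var}_c(v)$ is the variance of $h(v)$ given cell $c$.

Let $L_B$ be $L$ with its $i$th term multiplied by the indicator of $|z_{i-1}|\le B\sqrt n$.
On that event, the term has conditional variance $4w_i^2\operatorname{Var}_{c_i}(z_{i-1})=O(n)$.
The point $z_{i-1}$ depends symmetrically on $c_i,\ldots,c_n$.
In expectation we may therefore replace $\operatorname{Var}_{c_i}$ by its average over these labels, whose proportions are $\pi'_c+o_P(1)$ uniformly.
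Summing and letting $\delta\downarrow0$ gives $\lim E[L_B^2]/n^2\le16B^2\eta'^2$.
With \eqref{eq:doob},
\[
\lim\Pr(|L|>\eta^2n)\le C_0^2/B^2+16B^2\eta'^2/\eta^4 .
\]
Choose $B$, and then $\eta'$, so that these bounds sum to at most $\eta$ over the net.

\emph{Conclusion.}
Up to $o_P(1)$, the vector $Z_\pi$ is the projection of $Z_{\pi'}$ onto $\mathcal S_\pi$.
So the limit law of $|A(Z_{\pi'}-Z_\pi)|$ has second moment $\tau_{\pi'}-\tau_\pi\le\eta^2$, and this quantity exceeds $\sqrt\eta$ with limiting probability at most $\eta$.
Outside the two exceptional events, \eqref{eq:tele} gives
\[
\mathcal N(\theta)\le|W+A\theta|+\sqrt\eta+\eta+o_P(1)
\]
on the net.
Both sides are $(1+o_P(1))$-Lipschitz in $\theta$, which extends the bound to the ball.
\end{proof}

\subsection{The Sample Residuals}

Let $\hat r(v)$ be $h(v)$ minus its sample average within each cell of $\pi$.
The next proof uses a sample compression argument in the spirit of~\cite{lw}.

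\begin{lemma}
Let $\pi$ be $\eta$-fine and $M<\infty$. Then
\[
\sup\{\|\hat r(v)\|_n:\ |v|\le1,\ \sqrt nP_nh(v)\ge-M\}\le2\eta+o_P(1).
\]
\label{lem:res}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:res}]
Work on the event $P_n|X|^2\le2$, whose probability tends to one, and fix $B,\epsilon>0$.
Given $v$, set $\hat r(v)$ to zero wherever $|\hat r(v)|>B$, recenter the result within cells, and call it $t$.
Then $|t_i|\le2B$, $\|t\|_n\le\|\hat r(v)\|_n$ and
\[
\|\hat r(v)\|_n^2\le P_n[th(v)]+16B^{-2}P_n|X|^4 .
\]
Fix $\ell>\max(2B,3B/\epsilon_0)$, with $\epsilon_0$ from Lemma~\ref{lem:hilbert}(c).
The function $\phi=P_n[(\ell+t)h]$ is superlinear, and $P_n[th(v)]\le N(\phi)+\ell M/\sqrt n$.
Since $B$ and $\epsilon$ are arbitrary, it suffices to prove that
\begin{equation}
N(\phi)\le2\eta\|t\|_n+\epsilon+o_P(1),\quad\text{uniformly in }t.
\label{eq:compress}
\end{equation}

We may assume $N(\phi)>\epsilon$.
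The point $z(\phi/\ell)$ is the Fr\'echet mean in $C$ of the distribution with weights $(1+t_i/\ell)/n$ on the sample, and this distribution has variance at most $4$.
The inductive mean of $m$ independent draws from a distribution on a Hadamard space has mean squared error at most the variance divided by $m$~\cite[Theorem 4.7]{sturm}.
So some inductive mean of $m$ sample points lies within $2/\sqrt m$ of $z(\phi/\ell)$.
Take $m$ large, depending only on $\ell$ and $\epsilon$, and normalize this point.
We obtain a unit vector $u$ with $\phi(u)\ge N(\phi)-\epsilon>0$. In particular, $P_nh(u)\ge-3B/\ell$.

There are at most $n^m$ possible vectors $u$, each determined by at most $m$ observations.
Uniformly over them, $(P_n-P)h(u)$ and $(P_n-P)r_\pi(u)^2$ are $o_P(1)$.
To see this, note that the functions are bounded by a constant times $1+|X|^2$, which has bounded second moments.
Truncate this envelope, apply Hoeffding's inequality to the observations not used by $u$, and take a union bound.

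Hence $Ph(u)\ge-\epsilon_0$ with probability tending to one, and Lemma~\ref{lem:hilbert}(c) gives $\|r_\pi(u)\|_n\le2\eta+o_P(1)$.
As $t$ is centered within cells,
\[
\phi(u)=\ell P_nh(u)+P_n[t\,r_\pi(u)]\le\ell N(P_nh)+\|t\|_n\|r_\pi(u)\|_n .
\]
Lemma~\ref{lem:moment} gives $N(P_nh)=o_P(1)$, which proves \eqref{eq:compress}.
\end{proof}

\section{Proof of Uniform Validity (Theorem \ref{thm:main})}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If the theorem fails, there is a sequence of models with $\min_jn_j\to\infty$ in which the probability exceeds $\alpha$ by a fixed amount.
We show that its limit along the ultrafilter is at most $\alpha$.

Consider first one group.
The statistic is unchanged when we replace the $s$th logarithm by $(\log_{\mu_s}X_s)/\sigma_s$ and rescale the distances accordingly.
Then \eqref{eq:model} holds in each space, and $\hat\sigma_s^2(\mu_s)\to1$ in probability.
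We attach a subscript $s$ to the objects of Appendix~\ref{app:lin}.

\emph{The diagonal.}
Replacing one observation changes $\hat\lambda_s$ by at most $1/n$ times the larger of the two squared norms involved.
The Efron--Stein inequality gives $\operatorname{Var}(\hat\lambda_s)\le\kappa/n$.
Thus $\hat b_s$ converges in probability to a constant $b_s\in[1/K,1]$, and $\hat k\to\sum_s1/b_s$.
For nonrandom $p,q$ we have $P\{h_s(p)-h_s(q)\}^2\le E[\hat\lambda_s]\,d^2(p,q)$.
By the Cauchy--Schwarz inequality, $\|A_s\|^2\le b_s$.

\emph{Reduction to a Hilbert space.}
Fix $\eta\in(0,1)$ and a partition $\pi$ that is $\eta$-fine for every $s$, and restrict each $A_s$ to $\mathcal S_\pi$.
Put $R=(S+6)\eta^{-3/2}$.
Below, $C_1$ denotes constants depending only on $J$, $S$, $K$ and $\rho$.

We have $E[\mathcal N_s(0)^2]\le1$ by Lemma~\ref{lem:moment}, and $\lim E|W_s|^2=1$.
So, with limiting probability at least $1-4S\eta$, the conclusion of Lemma~\ref{lem:num} holds for every $s$, and all $\mathcal N_s(0)$ and $|W_s|$ are at most $\eta^{-1/2}$.
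Work on this event.

Take any $\bm v$ with $\sum_s|v_s|^2=1$ and $\sum_s\xi_s\ge0$, where $\xi_s=\sqrt nP_nh_s(v_s)$.
Since $\xi_s\le\mathcal N_s(0)$, we have $\xi_s\ge-S\eta^{-1/2}$ for each $s$.
Define $\beta_s\in\mathcal S_\pi$ by $\langle\beta_s,\theta\rangle=P_n\theta h_s(v_s)$ for all $\theta\in\mathcal S_\pi$.
Split each $h_s(v_s)$ into its cell averages and its sample residual.
Lemma~\ref{lem:res} then gives, uniformly in $\bm v$,
\begin{equation}
\big|P_n[h_s(v_s)h_{s'}(v_{s'})]-\langle\beta_s,\beta_{s'}\rangle\big|\le4\eta^2+o_P(1).
\label{eq:cross}
\end{equation}
By Lemma~\ref{lem:num} and homogeneity,
\[
\max_{\|\theta\|\le R}\ \min_{|y|\le|v_s|}\{\xi_s+\langle\beta_s,\theta\rangle-\langle y,W_s+A_s\theta\rangle\}\le5\sqrt\eta,
\]
where $y$ ranges over the finite-dimensional space $A_s\mathcal S_\pi\times\mathbb{R}$.
The minimax theorem gives $y_s$ with $|y_s|\le|v_s|$ and
\[
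\xi_s-\langle y_s,W_s\rangle+R\|\beta_s-A_s^*y_s\|\le5\sqrt\eta .
\]
By the choice of $R$, this implies both
\begin{equation}
\xi_s\le\langle y_s,W_s\rangle+5\sqrt\eta\qquad\text{and}\qquad\|\beta_s-A_s^*y_s\|\le\eta.
\label{eq:joint}
\end{equation}

Define
\[
V(y)=\sum_s(b_s+\eta)|y_s|^2+\sum_{s\ne s'}\langle A_s^*y_s,A_{s'}^*y_{s'}\rangle,\qquad
U=\sup_{y\ne0}\frac{(\sum_s\langle y_s,W_s\rangle)^2}{V(y)}.
\]
The form $V$ is positive definite because $\|A_s\|^2\le b_s$.
Outside an event of vanishing probability, \eqref{eq:cross} and \eqref{eq:joint} give $V(y)\le\widehat V(\bm v)+C_1\eta$, and also $\widehat V(\bm v)\ge\rho/(2K)$.
Taking the supremum over $\bm v$, we find that with limiting probability at least $1-4S\eta$,
\begin{equation}
T(\bm\mu)\le(1+C_1\eta)\sqrt U+C_1\sqrt\eta .
\label{eq:dom}
\end{equation}

\emph{The degrees of freedom.}
Let $\mathbf A\theta=(A_1\theta,\ldots,A_S\theta)$, with values in $\prod_sA_s\mathcal S_\pi$.
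Let $\mathbf D$ be block diagonal, with positive definite blocks $D_s=(b_s+\eta)I-A_sA_s^*$, and put $\mathbf V=\mathbf A\mathbf A^*+\mathbf D$.
Then
\[
U=\langle Z_\pi,QZ_\pi\rangle+\sum_s\frac{1-\tau_{s,\pi}}{b_s+\eta},\qquad Q=\mathbf A^*\mathbf V^{-1}\mathbf A.
\]
Since $\mathbf V\succeq\mathbf A\mathbf A^*$, the eigenvalues of $Q$ lie in $[0,1]$.
The Schur complement formula gives $(\mathbf V^{-1})_{ss}\succeq(\mathbf V_{ss})^{-1}=(b_s+\eta)^{-1}I$.
Therefore
\[
\tr Q=\tr(I-\mathbf V^{-1}\mathbf D)\le\sum_s\tr\Big(I-\frac{D_s}{b_s+\eta}\Big)=\sum_s\frac{\tau_{s,\pi}}{b_s+\eta}.
\]
So the limit law of $U$ has the form in Lemma~\ref{lem:tail}, with mean at most $\sum_s1/b_s$.

\emph{Combining the groups.}
The variables $U_j$ are independent.
The limit law of $\sum_jU_j$ thus has the form in Lemma~\ref{lem:tail}, with mean at most $k=\sum_{j,s}1/b_{js}$.
This constant does not depend on $\eta$, and $\sum_j\hat k_j\to k$ in probability.
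By Lemma~\ref{lem:tail}, $x_\alpha(k)>k+2$.
Fix $x$ strictly between these two numbers.
For all sufficiently small $\eta$, inequality \eqref{eq:dom} and Lemma~\ref{lem:tail} give
\[
\lim\Pr\Big\{\sum_jT_j^2(\bm\mu_j)>x_\alpha\Big(\sum_j\hat k_j\Big)\Big\}\le\Pr(\chi^2_k>x)+4JS\eta .
\]
Letting $\eta\downarrow0$ and then $x\uparrow x_\alpha(k)$ bounds the limit by $\alpha$, which is the required contradiction.
\end{proof}

\end{document}
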